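# Generalization in VAEs and Diffusion Models: The Encoder Term Vanishes with the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhu and Shkurti (2025) bound the generalization gap of an encoder–generator model by a multiple of $\sqrt{K+\mathcal I}$. Here $K$ is the KL rate of the encoder, and $\mathcal I$ is the information that a reconstruction carries about its training point given the latent code. Since $K$ does not decrease with the sample size $m$, this bound stays large even for a perfect model. We show that, when fresh data are encoded at the same rate, the same two quantities give the bound $\sqrt{\mathcal I/2}+O\big(((K+1)^2/\log m)^{1/3}\big)$. It holds for every training algorithm, simultaneously for all losses in $[0,1]$, and without assumptions on dimension, smoothness or capacity. For fixed encoders, as in diffusion models, the encoder term improves to $(K+o(1))/\log m$. If one generated sample reveals $J$ nats about the training set, the whole gap is at most $(K+o(1))/\log(m/J)$, even for learned encoders. The last two rates are optimal, including their leading constants. We derive bounds on the KL and Wasserstein errors of the generated distribution.

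## 1 Introduction

Variational autoencoders (VAEs) and diffusion models (DMs) learn to generate data by inverting a randomized encoding of their training set. A generator can do this by storing the training points, so a small training loss does not certify a good model. A generalization theory should say what else must be small.

Chen et al. (2025) give one answer for both families. For an $R$-sub-Gaussian loss and an algorithm that treats its samples symmetrically, their main result, Theorem 4.1, reads
$$
|\mathrm{gen}|\le R\sqrt{2(K+\mathcal I)},\qquad K=\mathbb E\,\mathrm{KL}(E(X_i)\|\pi),\quad \mathcal I=I(\hat X_i;X_i\mid Z_i). \tag{1}
$$
Here $E$ is the encoder, $\pi$ is the prior, and $Z_i,\hat X_i$ are the code and the reconstruction of the training point $X_i$. They use (1) to bound divergences between the data distribution and the generated distribution.

An informative encoder has $K$ bounded away from zero, so (1) does not tend to zero with more data. The cause lies in the comparison it makes: training points are reconstructed from codes of rate $K$, and fresh points from codes of rate zero. We allow fresh points the same rate $K$. The resulting gap still controls the KL error of the generated distribution, and it admits much smaller bounds. Our contributions are the following.

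**1. A vanishing encoder term for every algorithm.** With the same $K$ and $\mathcal I$ as in (1), the encoder contributes $O(((K+1)^2/\log m)^{1/3})$ in place of $\sqrt K$. The encoder may depend arbitrarily on the training set.

**2. Two optimal rates.** The encoder term is $(K+o(1))/\log m$ for fixed encoders. For arbitrary encoders, the whole gap is at most $(K+o(1))/\log(m/J)$, where $J$ is the information in one generated sample. We prove matching lower bounds for both.

**3. Consequences for VAEs and DMs.** The KL error of a Gaussian VAE is bounded by its training objective minus the data entropy, plus a remainder that involves no network capacity. For DMs we obtain a remainder that is bounded uniformly in the diffusion time.

We also show that (1) needs $2K$ in place of $K$ to hold in its stated generality.

## 2 Related Work

**Theories for encoder–generator models.** The closest work is Chen et al. (2025), whose setting and information measures we adopt. Mbacke et al. (2023) give PAC-Bayes bounds for a fixed generator. Futami and Fujisawa (2025) observe that the empirical KL term does not vanish. They remove it for VQ-VAEs, using a finite codebook, the squared loss and a measure of encoder complexity.

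**Compression and learned representations.** In classification, Hafez-Kolahi et al. (2019) prove a sample complexity exponential in $H/\epsilon$ for features of entropy $H$. This is analogous to our rate $K/\log m$, but it requires an encoder independent of the training set. For learned encoders, Kawaguchi et al. (2023) pay for the information in the encoder's parameters. Sefidgaran et al. (2023) pay for a joint description length of training and test codes. Those works study the learned encoder itself on fresh data. Sampling does not use the encoder, so we may replace it at test time, and no such term appears in our bounds.

**Generalization theory for diffusion models.** Dupuis et al. (2025) and Farghly et al. (2025) give algorithm-dependent bounds, the latter through stability of the score. Dupuis et al. (2026) obtain time-uniform versions from contraction of the backward process. Pai et al. (2026) study the information that a generated sample carries about the model. Our $J$ is a conditional variant of that quantity.

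**Tools.** We use the individual-sample argument of Bu et al. (2020), which builds on Xu and Raginsky (2017). We also use soft covering with random codebooks (Wyner, 1975; Cuff, 2013) and an entropy increment argument of the kind used by Tao (2006) and Raghavendra and Tan (2012). The new step is a recursive construction of a short summary of the trained model, from which a test encoder can be built.

## 3 Problem Setup

**Notations.** All spaces are standard Borel, all kernels are jointly measurable, and logarithms are natural. We write $[n]=\{1,\dots,n\}$, $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$, and $F\#\mu$ for the image of $\mu$ under a kernel $F$. Whenever the entropy $h(P)$ appears, it is assumed finite.

### 3.1 Generalized Formulation

Let $S=(X_1,\dots,X_m)\sim P^m$ with $m\ge2$, and let $\hat P$ be its empirical measure. The training algorithm uses an independent seed $\xi$, and we put $W=(S,\xi)$. It returns an encoder $E:\mathcal X\to\mathscr P(\mathcal Z)$ and a generator $G:\mathcal Z\to\mathscr P(\mathcal Y)$, both functions of $W$. The prior $\pi$ is fixed.

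Usually $\mathcal Y=\mathcal X$. For a general log-likelihood loss we follow Chen et al. and let the output be the decoder's density $q_G(\cdot|z)$. In both cases $G\#\pi$ denotes the generated distribution on $\mathcal X$.

### 3.2 Setup for Generalization Analysis

In the **training experiment**, we draw $U$ uniformly from $[m]$, independently of $W$, and let
$$X=X_U,\qquad Z\sim E(X),\qquad \hat X\sim G(Z).$$
Let $\rho$ be the law of $(X,Z,\hat X)$. Define
$$
K=\mathbb E\,\mathrm{KL}(E(X)\|\pi),\qquad \mathcal I=I(\hat X;X\mid Z),\qquad J=I(S;\tilde X\mid \tilde Z,\xi),
$$
where $\tilde Z\sim\pi$ is independent of $W$ and $\tilde X\sim G(\tilde Z)$. We assume $K<\infty$. For a symmetric algorithm, such as one that begins by shuffling its data, $K$ and $\mathcal I$ are exactly the quantities in (1).

A **test encoder** is a kernel $F:\mathcal X\to\mathscr P(\mathcal Z)$ that may depend on $W$ and on $P$. In the **test experiment**, $X'\sim P$ is independent of $W$, and
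$$Z'\sim F(X'),\qquad \hat X'\sim G(Z').$$
Let $\nu_F$ be the law of $(X',Z',\hat X')$. We call $F$ **admissible** if $\mathbb E\,\mathrm{KL}(F(X')\|\pi)\le K$.

For a loss $\Delta(x,z,\hat x)$, the expected empirical reconstruction error is $\hat{\mathcal L}=\mathbb E_\rho\Delta$. Set
$$
\mathrm{gen}(F)=\mathbb E_{\nu_F}\Delta-\hat{\mathcal L},\qquad \Gamma=\inf_{F\text{ admissible}}\mathrm{TV}(\nu_F,\rho).
$$
Thus $\Gamma<\gamma$ implies that a single admissible $F$ has $|\mathrm{gen}(F)|<\gamma$ for every loss in $[0,1]$. The test encoder is only a witness for the quality of $G$, and it never has to be computed.

The gap in (1) is $\mathrm{gen}(\pi)$, that of the constant test encoder. No bound on it can vanish in general. For example, take $P=\pi$ uniform on $\{0,1\}$, let $E$ and $G$ be the identity, and let $\Delta=|\hat x-x|$. The model is exact and ignores $S$, but $\mathrm{gen}(\pi)=1/2$ for every $m$.

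## 4 General Theoretical Results

Define
$$
\delta_K(N)=\inf_{M>1}\Big\{\frac K{\log M}+\frac12\sqrt{\frac MN}\Big\}.
$$
For $N\ge2$, the choices $M=\sqrt N$ and, for large $N$, $M=N/\log^4N$ give
$$
\delta_K(N)\le\frac{2K+1}{\log N},\qquad \delta_K(N)\le\frac{K+(K+1)\,o(1)}{\log N}. \tag{2}
$$
In (2) and (5), the $o(1)$ depends only on the quantity tending to infinity.

**Theorem 4.1.** *For every data distribution and every training algorithm, the following hold.*

*(a) With no restriction on the encoder,*
$$
\Gamma\le\min\left\{\sqrt{\frac{K+\mathcal I}2},\ \ \sqrt{\frac{\mathcal I}2}+12\Big(\frac{(K+1)^2}{\log m}\Big)^{1/3}\right\}. \tag{3}
$$

*(b) If $E$ does not depend on $W$, then $E$ is admissible and*
$$
\mathrm{TV}(\nu_E,\rho)\le\sqrt{\frac{\mathcal I}2}+\min\left\{\delta_K(m),\ \frac12\sqrt{\frac{\mathbb E\,\chi^2(E(X)\|\pi)}m}\right\}. \tag{4}
$$

*(c) With no restriction on the encoder, for all integers $N,t\ge1$ and $\eta=tNJ/m$,*
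$$\Gamma\le\delta_K(N)+\sqrt{\frac{K+\eta}{2t}}+\sqrt{\frac\eta2}.$$
*In particular, as $m/J\to\infty$,*
$$
\Gamma\le\frac{K+(K+1)\,o(1)}{\log(m/J)}. \tag{5}
$$

**Discussion.** For losses in $[0,1]$ one has $R=1/2$, and the first entry of (3) is the right side of (1). The second entry keeps the generator term and its constant, and makes the encoder term tend to zero. So at any bounded rate, asymptotically all overfitting is accounted for by $\mathcal I$.

The difficulty in (a) is that the layout of the latent space may depend on the data. Suppose a fair bit computed from $S$ decides which of two latent values is in use. The encoder averaged over training runs can then pick the unused value half of the time, however large $m$ is. The test encoder must therefore know something about $W$. If it knows too much, it can treat training points differently from fresh ones. The proof in Appendix B constructs a summary of $W$ that meets both requirements.

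The next result shows that the logarithms cannot be avoided.

**Theorem 4.2.** *Fix $K_0>0$. Let $J_0\ge1$, and let $\ell=\log(m/J_0)$ be sufficiently large in terms of $K_0$. There is a learning problem with a fixed encoder, $K=K_0$ and $J\le J_0$, in which every test encoder, admissible or not, satisfies*
$$\mathrm{TV}(\nu_F,\rho)\ge\frac{K_0-o(1)}{\ell}\qquad(\ell\to\infty).$$
*If $J_0=1$, this problem also has $\mathcal I=0$.*

Hence the terms $K/\log m$ in (4) and $K/\log(m/J)$ in (5) are asymptotically exact in the worst case.

We now pass to unbounded losses, under the assumption of Chen et al., and to the two divergences they study. For $\mathcal I<\infty$, define the continuous increasing function
$$\omega(\gamma)=R\sqrt{8\gamma\big(2K+\mathcal I+\gamma\log(e/\gamma)\big)},\qquad 0<\gamma\le1,\qquad\omega(0)=0.$$

**Corollary 4.3.** *Suppose $\mathcal I<\infty$ and $\Delta$ is $R$-sub-Gaussian under $\nu_\pi$. Then*
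$$
|\mathrm{gen}(\pi)|\le R\sqrt{2(2K+\mathcal I)},\qquad \inf_{F\text{ admissible}}|\mathrm{gen}(F)|\le\omega(\Gamma).
$$
*If $\Delta=-\log q_G(x|z)$, then also*
$$
\mathbb E\,\mathrm{KL}(P\|G\#\pi)\le\hat{\mathcal L}+\min\{K,R\sqrt{2K}\}-h(P)+\omega(\Gamma).
$$

The first inequality corrects (1). Remark C.1 shows that its factor $2$ on $K$ is necessary.

**Corollary 4.4.** *Let $\mathcal Y=\mathcal X\subset\mathbb R^d$ have diameter $D$, and let $\Delta=\|\hat x-x\|$. Then*
$$
\mathbb E\,W_1(P,G\#\pi)\le\hat{\mathcal L}+D\sqrt{\mathcal I+K_{\rm agg}},\qquad K_{\rm agg}=\mathbb E\,\mathrm{KL}(E\#\hat P\|\pi)\le K .
$$

The quantity $K_{\rm agg}$ measures only how far the aggregated posterior is from the prior. It can be small when $K$ is large. The proofs of Theorem 4.2 and both corollaries are in Appendix C.

## 5 Analysis of VAEs

Let $G(z)=\mathcal N(\mu(z),\sigma^2\mathbf I_d)$, where $\mu$ and $E$ are learned in any way. The training objective is
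$$
\mathcal L_{\rm VAE}=\frac1m\sum_{i=1}^m\Big(\mathbb E_{Z\sim E(X_i)}[-\log q_G(X_i|Z)]+\mathrm{KL}(E(X_i)\|\pi)\Big).
$$
In this section, $\Gamma$, $\mathcal I$ and $J$ refer to ordinary outputs in $\mathbb R^d$.

**Theorem 5.1.** *Suppose the data and all values of $\mu$ lie in a fixed set of diameter $D$, and put $B=D^2/(2\sigma^2)$. Then $J\le B$ and*
$$
\mathbb E\,\mathrm{KL}(P\|G\#\pi)\le\mathbb E\,\mathcal L_{\rm VAE}-h(P)+\Gamma\Big(B+4\sqrt{B+d}\,\log\frac e\Gamma\Big).
$$

**Comparison with previous VAE bounds.** The KL bound of Chen et al. passes through $\mathbb E_{\nu_\pi}[-\log q_G]-h(P)$. This is at least $\inf_u\mathrm{KL}(P\|\mathcal N(u,\sigma^2\mathbf I_d))$, so that route cannot certify that a VAE is better than a single Gaussian. Their Wasserstein bound likewise passes through a quantity that is at least $\inf_u\mathbb E\|X-u\|$. Theorem 5.1 and Corollary 4.4 have no such floor.

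**Insights for VAEs.** Suppose $B=O(d)$ and $d\le m^{1-c}$ for a constant $c>0$. By (5), the remainder per dimension tends to zero whenever $K=o(\log m)$, whatever the sizes of the two networks.

## 6 Analysis of Diffusion Models

Consider a Gaussian forward chain $X\to Z_1\to\dots\to Z_n$ with marginals $E_k(x)=\mathcal N(\alpha_kx,\sigma_k^2\mathbf I_d)$ and decreasing signal-to-noise ratios $\lambda_k=\alpha_k^2/\sigma_k^2$.

The sampler starts from $\pi$. For $k=n,\dots,2$, it draws $Z_{k-1}$ from the forward chain's conditional law given $(Z_k,X)$, with a learned denoiser $g_k(Z_k)$ in place of $X$. It outputs a draw from $\mathcal N(g_1(Z_1),\sigma_0^2\mathbf I_d)$, whose law we call $Q$. The negative evidence lower bound is (Kingma et al., 2021)
$$
\mathcal L_{\rm DM}(x)=c_0+\mathrm{KL}(E_n(x)\|\pi)+\sum_{k=1}^nc_k\,\mathbb E_{Z_k\sim E_k(x)}\|x-g_k(Z_k)\|^2 .
$$
Here $c_0$ is the log-normalizer of the last Gaussian, $c_1=1/(2\sigma_0^2)$, and $c_k=(\lambda_{k-1}-\lambda_k)/2$ for $k\ge2$.

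**Theorem 6.1.** *Suppose the data and all denoiser values lie in a fixed set of diameter $D$. Let $\mathcal I_k=I(g_k(Z_k);X\mid Z_k)$ in the training experiment, and let*
$$\tau_k=\min\Big\{\frac{\lambda_kD^2+1}{\log m},\ \frac12\sqrt{\frac{e^{\lambda_kD^2}-1}m}\Big\}.$$
*Then*
$$
\mathbb E\,\mathrm{KL}(P\|Q)\le\mathbb E\,\frac1m\sum_{i=1}^m\mathcal L_{\rm DM}(X_i)-h(P)+D^2\sum_{k=1}^nc_k\min\Big\{1,\sqrt{\mathcal I_k/2}+\tau_k\Big\}.
$$

**Dependence on diffusion time.** The weights telescope. All steps after the $k$th together add at most $D^2\lambda_k/2$ to the remainder, however long the chain runs. By contrast, the estimate of the generator term in Theorem 6.3 of Chen et al. grows with the diffusion time. Theorems 5.1 and 6.1 are proved in Appendix D.

## 7 Conclusion

When training and fresh data are encoded at the same rate, the encoder's contribution to the generalization gap vanishes for every learning algorithm. We determined its exact worst-case asymptotics for fixed encoders, and those of the whole gap for generators with limited output information. Appendix E states what remains open.

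## A Preliminaries

We use the chain rule, convexity and data processing for KL divergence, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use two standard consequences of the Donsker–Varadhan formula. If $f$ is $R$-sub-Gaussian under $\nu$, then
$$|\mathbb E_\mu f-\mathbb E_\nu f|\le R\sqrt{2\,\mathrm{KL}(\mu\|\nu)}. \tag{6}$$
For every $x$ and every law $\mu$ on $\mathcal Z$,
$$-\log\int q_G(x|z)\,\pi(dz)\le\mathbb E_{Z\sim\mu}[-\log q_G(x|Z)]+\mathrm{KL}(\mu\|\pi). \tag{7}$$

Let $\varphi(w)=w\log w-w+1$. This function is convex and nonnegative, with $\varphi(1)=0$.

**Lemma A.1 (soft covering).** *Let $w_1,\dots,w_N\ge0$ be i.i.d. with mean $1$ and average $\bar w$. For every $M>1$,*
$$\tfrac12\mathbb E|\bar w-1|\le\frac{\mathbb E\varphi(w_1)}{\log M}+\frac12\sqrt{\frac MN}.$$

*Proof.* Let $\bar v$ be the average of the variables $\min(w_l,M)$. Then $\bar v\le\bar w$ and $\operatorname{Var}\bar v\le M/N$, so
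$$\tfrac12\mathbb E|\bar w-1|=\mathbb E(1-\bar w)_+\le1-\mathbb E\bar v+\tfrac12\mathbb E|\bar v-\mathbb E\bar v|\le\mathbb E(w_1-M)_++\tfrac12\sqrt{M/N}.$$
The tangent to $\varphi$ at $M$ shows that $\varphi(w)\ge(w-M)_+\log M$. ∎

For a law $\mu$ of a triple $(A,O,B)$, let $\mu^\flat=\mu_{A,O}\,\mu_{B|O}$. This law keeps the marginals of $(A,O)$ and $(O,B)$, and makes $A$ and $B$ independent given $O$.

**Lemma A.2.** *We have $\mathrm{TV}(\mu,\mu^\flat)\le\sqrt{I_\mu(A;B|O)/2}$ and*
$$\mathrm{TV}(\mu^\flat,\nu^\flat)\le\mathrm{TV}(\mu_{A,O},\nu_{A,O})+2\,\mathrm{TV}(\mu_{O,B},\nu_{O,B}).$$

*Proof.* The first claim is Pinsker's inequality. For the second, consider the law $\mu_{A,O}\,\nu_{B|O}$. Its distance to $\nu^\flat$ is $\mathrm{TV}(\mu_{A,O},\nu_{A,O})$. Its distance to $\mu^\flat$ is
$$\mathrm{TV}(\mu_{O,B},\mu_O\nu_{B|O})\le\mathrm{TV}(\mu_{O,B},\nu_{O,B})+\mathrm{TV}(\nu_O,\mu_O)\le 2\,\mathrm{TV}(\mu_{O,B},\nu_{O,B}).\qquad∎$$

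## B Proof of Main Theorem

### B.1 The Averaged Encoder (Proof of Theorem 4.1(b) and the First Bound in (a))

Let $\bar E=\rho_{Z|X}$ and $\bar G(z)=\mathbb E_WG(z)$. The kernel $\bar E$ does not depend on $W$, and it is admissible by convexity. Its test law is $\nu_{\bar E}=\rho_{X,Z}\,\bar G$.

Applying $G$ to the joint law of $(W,Z)$ gives $\rho_{Z,\hat X}$. Applying it to the product of the marginals gives $\rho_Z\bar G$. Hence
$$
\mathrm{KL}(\rho\|\nu_{\bar E})=\mathcal I+\mathrm{KL}(\rho_{Z,\hat X}\|\rho_Z\bar G)\le\mathcal I+I(W;Z). \tag{8}
$$
The law of $Z$ given $W$ is $E\#\hat P$, so
$$I(W;Z)+\mathrm{KL}(\rho_Z\|\pi)=K_{\rm agg}\le K. \tag{9}$$
Pinsker's inequality now gives the first bound in (3).

Passing through $\rho_{X,Z}\,\rho_{\hat X|Z}$ and using data processing for total variation, we also get
$$\mathrm{TV}(\rho,\nu_{\bar E})\le\sqrt{\mathcal I/2}+\tau,\qquad\tau=\mathbb E\,\mathrm{TV}(E\#\hat P,\rho_Z).$$

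Now let $E$ be fixed, so that $\bar E=E$. Put $w(x,z)=\frac{dE(x)}{d\rho_Z}(z)$, which exists for $P$-almost every $x$ because $I(X;Z)\le K$. For $\rho_Z$-almost every $z$, the variables $w(X_i,z)$ are i.i.d. with mean $1$. Moreover,
$$\int\mathbb E\varphi(w(X_1,z))\,\rho_Z(dz)=I(X;Z)\le K.$$
Integrating Lemma A.1 over $z$ gives $\tau\le\delta_K(m)$.

Finally, put $v(x,\cdot)=dE(x)/d\pi$. By Cauchy–Schwarz,
$$4m\tau^2\le\int\operatorname{Var}v(X,z)\,\pi(dz)\le\mathbb E\,\chi^2(E(X)\|\pi).$$
This proves (4). ∎

### B.2 Reduction to a Finite Codebook

Draw $C=(Z_1,\dots,Z_N)\sim\pi^N$ independently of $(W,U)$, and put $w_l=\frac{dE(X)}{d\pi}(Z_l)$. Let $a=\sum_l(w_l-1)_+$, $b=\sum_l(1-w_l)_+$ and $c=\min(a,b)$. With the convention $0/0=0$, set
$$\tilde w_l=1+\frac ca(w_l-1)_+-\frac cb(1-w_l)_+ .$$
Each $\tilde w_l$ lies between $w_l$ and $1$. Also $\sum_l\tilde w_l=N$ and $\sum_l|\tilde w_l-w_l|=|\sum_lw_l-N|$.

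Draw $L=l$ with probability $\tilde w_l/N$, and then $\hat X\sim G(Z_L)$. Call the resulting law $\mathbb P$. Since $\varphi(\tilde w_l)\le\varphi(w_l)$,
$$\log N-H(L\mid W,U,C)=\mathbb E\,\frac1N\sum_l\varphi(\tilde w_l)\le K. \tag{10}$$

Let $\mathbb P^\circ$ be the law obtained by using the weight $w_l/N$ in place of $\tilde w_l/N$. Under $\mathbb P^\circ$, one runs the training experiment, puts its code at an independent uniform position $L$, and fills the other positions with independent draws from $\pi$.

Write $\bar Z=(C,L)$. Under $\mathbb P^\circ$, the triple $(X,Z_L,\hat X)$ has law $\rho$, and $\bar Z$ consists of $Z_L$ and independent randomness. Together with Lemma A.1, applied conditionally on $(W,U)$, this gives
$$I_{\mathbb P^\circ}(X;\hat X\mid\bar Z)=\mathcal I,\qquad\mathrm{TV}(\mathbb P,\mathbb P^\circ)\le\delta_K(N). \tag{11}$$

### B.3 Messages and Their Refinement

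A **message** is a random variable $T$ that contains $C$ and is generated from $(W,C)$ with fresh randomness. Unless stated otherwise, we work under $\mathbb P$.

The index $U$ is independent of $(S,T)$, and the $X_i$ are independent. Therefore
$$I(X;T)\le\frac1m\sum_iI(X_i;T)\le\frac{I(S;T)}m. \tag{12}$$
Also, $T$ and $L$ are independent given $(W,U,C)$, so (10) gives
$$\log N-H(L\mid X,T)\le K. \tag{13}$$

Define a law $\mathbb Q_T$ as follows. Draw $(X,T,L)$ as under $\mathbb P$. Redraw $W$ from its conditional law given $T$ alone. Then draw $\hat X$ from the redrawn generator at $Z_L$.

**Lemma B.1.** *If $I(S;T)\le\eta m$, there is an admissible $F$ such that $\nu_F$ is within $\sqrt{\eta/2}$, in total variation, of the law of $(X,Z_L,\hat X)$ under $\mathbb Q_T$.*

*Proof.* Let $r=d\mathbb P_{X,T}/d(P\otimes\mathbb P_T)$, which exists by (12). Given $W$ and $x$, draw $(C,T)$. With probability $\min\{1,r(x,T)\}$, draw $L'$ from $\mathbb P(L\in\cdot\mid X=x,T)$. Otherwise draw $L'$ from the uniform law $u$ on $[N]$. Let $F(x)$ be the law of $Z_{L'}$ given $W$.

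If $L'$ were always uniform, $Z_{L'}$ would have law $\pi$. Data processing, convexity and (13) thus give
$$
\mathbb E\,\mathrm{KL}(F(X')\|\pi)\le\int\min\{1,r\}\,\mathrm{KL}(\mathbb P_{L|X,T}\|u)\,d(P\otimes\mathbb P_T)\le\log N-H(L|X,T)\le K .
$$
So $F$ is admissible.

The laws of $(X',T,L')$ and $(X,T,L)$ both dominate the measure $\min\{1,r\}\,(P\otimes\mathbb P_T)\,\mathbb P_{L|X,T}$. Its mass is $1-\mathrm{TV}(\mathbb P_{X,T},P\otimes\mathbb P_T)$, which is at least $1-\sqrt{\eta/2}$ by (12). In the test experiment, the law of $W$ given $(X',T,L')$ is its law given $T$. The output is therefore drawn from the same kernel as under $\mathbb Q_T$. ∎

Given a message $T_s$ and a kernel $\kappa_s$, we **refine** $T_s$ as follows. Independently for each $l\in[N]$, draw $Y_l\sim G(Z_l)$ and $V_l\sim\kappa_s(\cdot\mid C,l,Y_l)$. Set
$$T_{s+1}=(T_s,V_1,\dots,V_N).$$
At stage $s$, we extend each of $\mathbb P$, $\mathbb P^\circ$ and $\mathbb Q_{T_s}$ by a variable $V\sim\kappa_s(\cdot\mid\bar Z,\hat X)$.

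**Lemma B.2.** *Let $T_0,\dots,T_t$ be successive refinements with $I(S;T_t)\le\eta m$. For some $s<t$, the laws of $(X,\bar Z,V)$ under $\mathbb P$ and $\mathbb Q_{T_s}$ are within $\sqrt{(K+\eta)/(2t)}$ in total variation.*

*Proof.* By the chain rule, (12) and (13),
$$\sum_{s<t}I(X,L;T_{s+1}\mid T_s)\le I(X;T_t)+I(L;T_t\mid X)\le\eta+K .$$
Choose $s$ whose summand is at most $(K+\eta)/t$. By Pinsker's inequality, redrawing $T_{s+1}$ from its law given $T_s$ changes the law of $(X,L,T_{s+1})$ by at most the claimed amount.

Before the redraw, $(X,\bar Z,V_L)$ has the law of $(X,\bar Z,V)$ under $\mathbb P$. The redraw amounts to redrawing $W$ given $T_s$ and refining again. After it, $(X,\bar Z,V_L)$ therefore has the law of $(X,\bar Z,V)$ under $\mathbb Q_{T_s}$. ∎

### B.4 Proof of Theorem 4.1(c)

Take $T_0=(C,\xi)$ and $V_l=Y_l$, so that $V=\hat X$. The $tN$ outputs in $T_t$ are independent given $(S,T_0)$, and $T_0$ is independent of $S$. Hence $I(S;T_t)$ is at most the sum of their individual informations about $S$ given $T_0$. This sum is $tNJ=\eta m$. Combining (11) with Lemmas B.2 and B.1 proves the first bound.

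For (5), put $\ell=\log(m/J)$ and choose
$$t=\lceil\ell^4\rceil,\qquad N=\lfloor e^\ell\ell^{-8}\rfloor,\qquad M=N\ell^{-4}.$$
For large $\ell$ we have $\eta\le2\ell^{-4}$ and $\log M=\ell-O(\log\ell)$. All terms other than $K/\log M$ are $O((K+1)\ell^{-2})$. ∎

### B.5 Proof of the Second Bound in Theorem 4.1(a)

Now a single output may reveal all of $S$, so we cannot put outputs in the message. Instead we record what each output suggests about the previous message.

**Step 1: the messages.** Let $N\ge2$, $n=N^4$ and $A_l=\mathbb P(L=l\mid W,C)$. Our messages have the form $T_s=(C,\Theta_s)$, where $\Theta_s$ lies in a finite set $\mathcal T_s$. Start from
$$\Theta_0=\big(\lfloor N^2A_l\rfloor\big)_{l\in[N]}.$$
Once $T_s$ is defined, let $\kappa_s(\cdot\mid\bar z,y)$ be the law of $n$ independent draws from a fixed version of
$$\mathbb Q_{T_s}(\Theta_s\in\cdot\mid\bar Z=\bar z,\hat X=y).$$
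This kernel depends only on the laws involved, so it defines a valid refinement.

We have $\log|\mathcal T_0|\le N\log(N^2+1)\le N^2$ and $\log|\mathcal T_{s+1}|=(1+N^5)\log|\mathcal T_s|$. Since $C$ is independent of $S$,
$$I(S;T_t)\le\log|\mathcal T_t|\le N^{8t}.$$
Put $\eta=N^{8t}/m$. Fix the stage $s$ given by Lemma B.2, and write $T=T_s$ and $\mathbb Q=\mathbb Q_T$.

We compare $\mathbb P^\circ$ and $\mathbb Q$ as laws of the triple $(X,O,\hat X)$, where $O=(\bar Z,V)$. We will show that both nearly make $X$ and $\hat X$ independent given $O$, and that their marginals on $(X,O)$ and $(O,\hat X)$ are close.

**Step 2: the marginals.** By (11) and the choice of $s$,
$$\mathrm{TV}(\mathbb P^\circ_{X,O},\mathbb Q_{X,O})\le\delta_K(N)+\sqrt{(K+\eta)/(2t)}. \tag{14}$$

The pair $(W,T)$ has the same law under $\mathbb P$ as under $\mathbb Q$, where in $\mathbb Q$ we use the redrawn $W$. Given this pair, $L=l$ has probability $A_l$ under $\mathbb P$ and $\mathbb E[A_l|T]$ under $\mathbb Q$. These differ by at most $N^{-2}$, because $T$ contains $\Theta_0$. The two laws of $(W,T,L)$ are thus within $1/(2N)$. In both, $(O,\hat X)$ is generated from $(W,T,L)$ by the same kernel. With (11), this gives
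$$\mathrm{TV}(\mathbb P^\circ_{O,\hat X},\mathbb Q_{O,\hat X})\le\delta_K(N)+\frac1{2N}. \tag{15}$$

**Step 3: conditional independence under $\mathbb P^\circ$.** The variable $V$ is generated from $(\bar Z,\hat X)$ with fresh randomness. By (11),
$$I_{\mathbb P^\circ}(X;\hat X\mid\bar Z,V)\le I_{\mathbb P^\circ}(X;\hat X,V\mid\bar Z)=\mathcal I .$$
Hence
$$\mathrm{TV}(\mathbb P^\circ,(\mathbb P^\circ)^\flat)\le\sqrt{\mathcal I/2}. \tag{16}$$

**Step 4: conditional independence under $\mathbb Q$.** Let $\mu_{T,l}$ be the law of $X$ given $T$ and $L=l$. With $r$ as in Lemma B.1, its density with respect to $P$ is
$$\frac{\mathbb P(l|x,T)\,r(x,T)}{\mathbb P(l|T)}.$$
Let $\tilde\mu_{T,l}$ be the measure obtained by capping this density at $N^2$. Then
$$\mathbb E\|\mu_{T,L}-\tilde\mu_{T,L}\|_1=\mathbb E\sum_l\int\big(\mathbb P(l|x,T)\,r(x,T)-N^2\,\mathbb P(l|T)\big)_+P(dx).$$
Indices with $\mathbb P(l|T)<N^{-2}$ contribute at most $1/N$ in total. For the other indices, the integrand is at most $\mathbb P(l|x,T)(r(x,T)-1)_+$. By (12) and Pinsker's inequality,
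$$\mathbb E\|\mu_{T,L}-\tilde\mu_{T,L}\|_1\le\frac1N+\sqrt{\eta/2}. \tag{17}$$

Under $\mathbb Q$, the variables $X$ and $\hat X$ are independent given $(T,L)$, and $V$ is generated from $(\bar Z,\hat X)$. The law of $X$ given $(O,\hat X)$ is therefore
$$\beta=\mathbb E_{\mathbb Q}[\mu_{T,L}\mid\bar Z,\hat X].$$
Write $V=(\theta_1,\dots,\theta_n)$ and define
$$\hat\beta=\frac1n\sum_{j=1}^n\tilde\mu_{(C,\theta_j),L},$$
which is a function of $O$.

Given $(\bar Z,\hat X)$, the summands are i.i.d. with mean $\tilde\beta=\mathbb E_{\mathbb Q}[\tilde\mu_{T,L}\mid\bar Z,\hat X]$. Each has a density $f\le N^2$ with $\int f\,dP\le1$, so $\int f^2dP\le N^2$. Cauchy–Schwarz gives
$$\mathbb E_{\mathbb Q}\|\hat\beta-\tilde\beta\|_1\le\sqrt{N^2/n}=1/N.$$
With (17), we obtain $\mathbb E_{\mathbb Q}\|\beta-\hat\beta\|_1\le2/N+\sqrt{\eta/2}$.

Since $\hat\beta$ is a function of $O$, Jensen's inequality gives the same bound for $\mathbb E_{\mathbb Q}\|\mathbb E_{\mathbb Q}[\beta|O]-\hat\beta\|_1$. Consequently,
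$$\mathrm{TV}(\mathbb Q,\mathbb Q^\flat)=\tfrac12\mathbb E_{\mathbb Q}\big\|\beta-\mathbb E_{\mathbb Q}[\beta|O]\big\|_1\le\frac2N+\sqrt{\eta/2}. \tag{18}$$

**Step 5: conclusion.** Apply the triangle inequality along $\mathbb P^\circ,(\mathbb P^\circ)^\flat,\mathbb Q^\flat,\mathbb Q$. The outer distances are bounded by (16) and (18). The middle one is bounded by Lemma A.2 with (14) and (15). Adding the error from Lemma B.1 yields
$$\Gamma\le\sqrt{\frac{\mathcal I}2}+3\delta_K(N)+\sqrt{\frac{K+\eta}{2t}}+\frac3N+\sqrt{2\eta}. \tag{19}$$

Put $k=K+1$ and $\varepsilon=(k^2/\log m)^{1/3}$. We may assume $\varepsilon\le1/12$, since $\Gamma\le1$. Choose
$$N=\lceil e^{k/\varepsilon}\rceil,\qquad t=\Big\lfloor\frac{\log m}{16\log N}\Big\rfloor.$$
Then $k/\varepsilon\le\log N\le1.01k/\varepsilon$. The argument of the floor is at least $k/(16.16\varepsilon^2)>8$, so $t\ge k/(19\varepsilon^2)$. Also $\eta\le m^{-1/2}$. Using (2),
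$$
3\delta_K(N)\le6\varepsilon,\qquad\sqrt{\frac{K+\eta}{2t}}\le3.1\varepsilon,\qquad\frac3N+\sqrt{2\eta}\le3e^{-1/\varepsilon}+\sqrt2\,e^{-1/(4\varepsilon^3)}\le\varepsilon .
$$
Their sum is less than $12\varepsilon$, which proves (3). ∎

## C Proofs of Optimality and the Corollaries

### C.1 Proof of Theorem 4.2

Let $q=\lceil J_0\rceil$, $n=\lceil\ell^2e^\ell\rceil$ and $a=K_0/\log n$. For large $\ell$ we have $a\le1$. Let $P$ be uniform on $[n]\times[q]$.

The encoder outputs the first coordinate of its input with probability $a$, and the symbol $0$ otherwise. With $\pi=E\#P$, its rate is $a\log n=K_0$. On input $z$, the generator outputs the set of training points whose first coordinate is $z$.

A given point belongs to $S$ with probability at most $m/(nq)\le\ell^{-2}$. Each output is described by $q$ membership indicators. With $h_2$ the binary entropy, it follows that $J\le q\,h_2(\ell^{-2})\le J_0$ for large $\ell$.

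The event $\{X\in\hat X\}$ has probability $a$ under $\rho$. Under any $\nu_F$ it requires $X'\in S$, so it has probability at most $\ell^{-2}$. Thus
$$\mathrm{TV}(\nu_F,\rho)\ge\frac{K_0}{\log n}-\ell^{-2}=\frac{K_0-o(1)}\ell .$$
If $q=1$, then $\hat X$ is a function of $Z$ under $\rho$, so $\mathcal I=0$. ∎

**Remark C.1 (the factor $2$).** In this construction take $q=a=1$, fix $m$, and let $n\to\infty$. Then $K=\log n$ and $\mathcal I=0$.

The loss $\mathbf 1\{x\notin\hat x\}$ vanishes under $\rho$. Under $\nu_\pi$ it vanishes with probability $p\le m/n^2$, so $\mathrm{gen}(\pi)\to1$. A Bernoulli variable with parameter $p<1/2$ is sub-Gaussian with $R^2=(1-2p)/(2\log\frac{1-p}p)$ (Kearns and Saul, 1998). Hence
$$\limsup_{n\to\infty}R\sqrt{2(cK+\mathcal I)}\le\sqrt{c/2}.$$
No coefficient $c<2$ on $K$ is therefore valid. The proof of (1) identifies $\rho_{\hat X|Z}$ with $\bar G$, and so omits the second term in (8).

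### C.2 Proof of Corollary 4.3

Put $\Lambda=2K+\mathcal I$. By the chain rule, (8) and (9),
$$\mathrm{KL}(\rho\|\nu_\pi)=\mathrm{KL}(\rho_{X,Z}\|P\otimes\pi)+\mathrm{KL}(\rho\|\nu_{\bar E})\le\Lambda.$$
The first claim follows from (6).

Let $F$ be admissible. Data processing gives $\mathrm{KL}(\nu_F\|\nu_\pi)\le K$. Put $\gamma=\mathrm{TV}(\rho,\nu_F)$, which we may assume positive. Let $f_+$ and $f_-$ be the densities, with respect to $\nu_\pi$, of the positive and negative parts of $\rho-\nu_F$. Both have integral $\gamma$. Moreover, $f_+\le d\rho/d\nu_\pi$ and $f_-\le d\nu_F/d\nu_\pi$.

For $0\le f\le w$ we have $f\log f\le f+\varphi(w)$. Indeed, $f(\log f-1)$ is nonpositive if $f\le e$, and is at most $w(\log w-1)$ otherwise. Thus the probability measures $(f_\pm/\gamma)\nu_\pi$ have KL divergence at most $\Lambda/\gamma+\log(e/\gamma)$ from $\nu_\pi$. Applying (6) to each,
$$|\mathrm{gen}(F)|\le2\gamma R\sqrt{2\big(\Lambda/\gamma+\log(e/\gamma)\big)}=\omega(\gamma).$$
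Taking the infimum over $F$ proves the second claim.

For the log loss, apply (7) once with $F(X')$ and once with $\pi$. This gives
$$\mathbb E\,\mathrm{KL}(P\|G\#\pi)+h(P)\le\min\{\mathbb E_{\nu_F}\Delta+K,\ \mathbb E_{\nu_\pi}\Delta\}.$$
By (6), $\mathbb E_{\nu_\pi}\Delta\le\mathbb E_{\nu_F}\Delta+R\sqrt{2K}$. The third claim now follows from the second. ∎

### C.3 Proof of Corollary 4.4

Given $W$, the test experiment with $\bar E$ couples $P$ and $G\#\rho_Z$. Also $W_1(G\#\rho_Z,G\#\pi)\le D\,\mathrm{TV}(\rho_Z,\pi)$. By (8) and Pinsker's inequality,
$$\mathbb E\,W_1(P,G\#\pi)\le\hat{\mathcal L}+D\sqrt{\frac{\mathcal I+I(W;Z)}2}+D\sqrt{\frac{\mathrm{KL}(\rho_Z\|\pi)}2}.$$
Now use $\sqrt{a/2}+\sqrt{b/2}\le\sqrt{a+b}$ and (9). ∎

## D Proofs for VAEs and Diffusion Models

In both proofs, $x_0$ is a fixed point of the given set of diameter $D$.

### D.1 Proof of Theorem 5.1

First, $J\le\mathbb E\,\mathrm{KL}(G(\tilde Z)\|\mathcal N(x_0,\sigma^2\mathbf I_d))\le B$.

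Take $\Delta=\|\hat x-x\|^2/(2\sigma^2)-d/2$. In either experiment, write $\hat X=\mu(Z)+\sigma\epsilon$ with $\epsilon$ standard Gaussian. Then $\Delta=u+\zeta$, where
$$u=\frac{\|\mu(Z)-X\|^2}{2\sigma^2}\in[0,B],\qquad\zeta=\frac{\langle\mu(Z)-X,\epsilon\rangle}\sigma+\frac{\|\epsilon\|^2-d}2 .$$
We have $\mathbb E\zeta=0$, and $u$ differs from $-\log q_G(X|Z)$ by a constant. So $\mathrm{gen}(F)$ equals the gap in log loss. By (7), for admissible $F$,
$$\mathbb E\,\mathrm{KL}(P\|G\#\pi)\le\mathbb E\,\mathcal L_{\rm VAE}-h(P)+\mathrm{gen}(F).$$

For $|s|\le1/2$, a Gaussian integral gives
$$\log\mathbb E[e^{s\zeta}\mid W,X,Z]=\frac{s^2u}{1-s}-\frac d2\big(s+\log(1-s)\big)\le s^2(2B+d/2).$$
Let $\mathcal A$ be any event of probability $\gamma>0$, and take $s=1/(2\sqrt{B+d})$. Jensen's inequality conditional on $\mathcal A$, applied to $\pm s\zeta$, gives
$$|\mathbb E[\zeta\mathbf 1_{\mathcal A}]|\le\gamma\Big(s(2B+d/2)+\frac{\log(1/\gamma)}s\Big)\le2\gamma\sqrt{B+d}\,\log\frac e\gamma .$$

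Couple the two experiments so that their triples agree outside an event $\mathcal A$ of probability $\gamma=\mathrm{TV}(\rho,\nu_F)$. On $\mathcal A$, the two values of $u$ differ by at most $B$, and each experiment contributes one term $\zeta$. Hence
$$|\mathrm{gen}(F)|\le\gamma\big(B+4\sqrt{B+d}\log(e/\gamma)\big).$$
Let $\gamma$ tend to $\Gamma$, reading the right side as $0$ at $\gamma=0$. ∎

### D.2 Proof of Theorem 6.1

The evidence lower bound gives $\mathbb E\,\mathrm{KL}(P\|Q)\le\mathbb E\,\mathcal L_{\rm DM}(X')-h(P)$. The first two terms of $\mathcal L_{\rm DM}$ do not depend on $W$, so they have the same expectation on training and fresh data.

For the $k$th summand, apply Theorem 4.1(b) with encoder $E_k$, deterministic generator $g_k$ and prior $E_k(x_0)$. For every data point $x$,
$$\mathrm{KL}(E_k(x)\|E_k(x_0))\le\lambda_kD^2/2,\qquad\chi^2(E_k(x)\|E_k(x_0))\le e^{\lambda_kD^2}-1.$$
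By (2) and (4), the training and test laws of $(X,g_k(Z_k))$ are within $\min\{1,\sqrt{\mathcal I_k/2}+\tau_k\}$ in total variation. The squared error lies in $[0,D^2]$. Multiplying by $c_k$ and summing over $k$ completes the proof. ∎

## E Limitations

For arbitrary learned encoders with $\mathcal I=0$ and fixed $K>0$, our results place the worst-case gap between the orders $1/\log m$ and $(\log m)^{-1/3}$. We do not know the true exponent. The second bound in (3) is an asymptotic result, and its constant is too large for numerical use. All bounds hold in expectation over training. They certify the generator and make no claim about how a learned encoder behaves on fresh data.
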